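# The Price of Hierarchy in Online Long-Term Fair Resource Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Virtualized radio access networks enforce fairness in tiers: across base stations, and across the users of each one. We ask what fraction of the best long-term welfare in hindsight an online controller can guarantee when each tier has its own fairness parameter in $(0,1)$. Utilities are concave, Lipschitz, bounded and positive, and are otherwise chosen by an unrestricted adversary. Our optimality statements concern the worst case over system sizes and utility ranges.

With parameter $\alpha$ across groups and $\beta$ within them, the optimal fraction is exactly $1-\alpha$ if $\alpha\ge\beta$, and $(1-\alpha)(\alpha/\beta)^{\beta/(1-\beta)}$ otherwise. For hierarchies of any depth built from two parameters, the fraction decays exponentially in the number of alternations, and we find the exact rate. For arbitrary parameters bounded away from 0 and 1, its logarithm is governed by their quadratic variation, up to an additive constant and a factor polylogarithmic in the depth. Our policies attain these guarantees with additive error $O(T^{-1/2})$, or $O(1/T)$ with exact gradient predictions. The limits persist even with perfect knowledge of the next $o(T)$ slots.

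## 1 Introduction

### 1.1 Background & Motivation

Aslan, Iosifidis, Ayala-Romero, Garcia-Saavedra and Costa-Perez [1] proposed two learning controllers for O-RAN. One is fair across virtual base stations (vBSs) and servers, with a separate parameter for each side. The other is fair across the users of a single vBS. Both apply $\alpha$-fairness to time-averaged utilities, and both use predictions.

Their work leaves two matters unresolved. First, its regret bounds contain residual terms that are controlled by restricting the adversary. Some such restriction is necessary for vanishing regret [15]. Second, the controllers are analyzed separately. A network that runs both is fair to groups whose own welfare is a fair aggregate of their members. Operators, regions and slices add more tiers.

For a single tier with $\alpha<1$, a constant fraction of the optimal welfare can be secured against an unrestricted adversary [5, 16]. We determine what becomes of this guarantee when fairness criteria with different parameters are stacked.

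### 1.2 Methods & Contributions

We model stacked criteria by nested power means, with parameters $\alpha_1,\dots,\alpha_d\in(0,1)$ listed from the top tier down. Let $\rho^\star$ be the best fraction of the optimal welfare that can be guaranteed in every system with these parameters.

- **Exact factor.** If the parameters first rise and then fall, with maximum $\bar\alpha$, then
$$\rho^\star=(1-\alpha_1)(\alpha_1/\bar\alpha)^{\bar\alpha/(1-\bar\alpha)}.$$
This covers every two-tier system, and a gradient policy attains it. The order of the tiers matters: $(3/4,1/4)$ gives $1/4$, whereas $(1/4,3/4)$ gives $1/36$.

- **Exact rate at any depth.** Suppose every parameter equals $\alpha$ or $\beta>\alpha$, and a $\beta$-tier lies directly below an $\alpha$-tier $n$ times. Then, up to a factor polynomial in $n$,
$$\rho^\star\approx e^{-\kappa n},\qquad \kappa=\Big(\frac{\beta}{1-\beta}-\frac{\alpha}{1-\alpha}\Big)\ln\frac\beta\alpha .$$

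- **Arbitrary parameters.** If the parameters lie in $[\delta,1-\delta]$ and have quadratic variation $V$, then
$$2V\le\ln(1/\rho^\star)\le C_\delta\big(1+V\ln^2(2d)\big).$$

Each policy sets prices for the users and runs an optimistic learner on the priced utility. Deep hierarchies use a new pricing method, in which every node re-weights past spending before reporting it to its children. The limits come from random instances whose prices are martingales.

**Notation.** Products, powers, minima and inequalities of vectors are coordinatewise. We write $\circ$ for the product and $\mathbf 1$ for the all-ones vector.

**Outline of Paper.** Sec. 2 discusses earlier work, and Sec. 3 reduces the problem to the design of prices. Secs. 4 and 5 give the two policies. Sec. 6 proves the limits and the main result, Theorem 4. The lemmas are proved in the Appendix.

## 2 Literature Review

### 2.1 Fairness in Tiered Systems

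Nested power means are the nested CES functions of economics [14]. Multi-level fairness has been studied for network slicing [10] and for fair division [19], without adversarial dynamics.

The closest online work on nested objectives concerns costs. Kesselheim, Molinaro, Patton and Singla [8] handle nested norms in integral scheduling, with polylogarithmic factors for each level. In Banach space theory, Qiu [12] showed that the martingale (UMD) constants of iterated $L_p(L_q)$ spaces grow exponentially in the depth, with non-matching bases in the upper and lower bounds. Our Lemma 7 borrows Qiu's way of composing filtrations.

### 2.2 Fairness & Online Learning

Devanur and Jain [5] found optimal competitive ratios for separable concave returns. Sinha et al. [16] obtained the factor $(1-\alpha)^{1-\alpha}$ for $\sum_iU_i^{1-\alpha}$ when utilities are revealed after the decision. This is the case $d=1$ of our formula, which is not new. Other results for a single tier include [2, 3, 7].

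Constant ratios are also known for non-separable objectives with diminishing returns [6, 11]. That property fails when the inner tier has the larger parameter, because members of a group become complements.

Gradient scheduling is classical [17], and martingale formulations of online problems appear in [9]. The rules of Sec. 5 can be read as an online form of Lozanovskii's factorization [18]. The splitting into scales in Lemma 5 is a standard device for functions of bounded $p$-variation; see [4].

## 3 System Model and Approximate Regret

### 3.1 Model & Problem Statement

Fix a *profile* $\boldsymbol\alpha\in(0,1)^d$, and put
$$p_k=1-\alpha_k,\qquad b_k=\frac{\alpha_k}{1-\alpha_k},\qquad\text{so that}\qquad \frac1{p_k}=1+b_k .$$
The users are the $I$ leaves of a finite tree. The root is at tier 1 and all leaves are at tier $d+1$.

For $\mathbf c\in(0,\infty)^d$ and $\mathbf z\ge0$, let $N^{\mathbf c}_i(\mathbf z)=z_i$ at a leaf. At a node $v$ of tier $k$, let
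$$N^{\mathbf c}_v(\mathbf z)=\Big(\sum_{v'\text{ child of }v}N^{\mathbf c}_{v'}(\mathbf z)^{1/c_k}\Big)^{c_k}.$$
We omit the subscript at the root. The *welfare* and its *dual* are
$$G=N^{\mathbf 1+\mathbf b},\qquad H=N^{\mathbf b}.$$
Thus $G_v$ is the homogeneous form of the $\alpha_k$-fairness of the welfares of $v$'s children. Positive weights can be absorbed into the utilities. A node with a single child has no effect.

A *system* consists of such a tree, a compact convex set $\mathcal X$ in Euclidean space, bounds $0<u_{\min}\le u_{\max}$, and a gradient bound. The horizon $T$ is known. In slot $t$ the controller selects $\mathbf x_t\in\mathcal X$ and then observes $\mathbf u_t:\mathcal X\to[u_{\min},u_{\max}]^I$. The components of $\mathbf u_t$ are concave and differentiable, and respect the gradient bound. Nothing is assumed about how they vary with $t$.

The *$\rho$-regret* is
$$\mathcal R_T^\rho=\rho\max_{\mathbf x\in\mathcal X}G\Big(\frac1T\sum_t\mathbf u_t(\mathbf x)\Big)-G\Big(\frac1T\sum_t\mathbf u_t(\mathbf x_t)\Big).$$
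Let $\rho^\star(\boldsymbol\alpha)$ be the supremum of those $\rho$ for which every system with this profile has a policy satisfying $\limsup_T\sup_{\{\mathbf u_t\}}\mathcal R^\rho_T\le0$.

It suffices to consider deterministic policies. By concavity, playing the mean action of a randomized policy does not lower its expected welfare on any fixed sequence.

### 3.2 Reformulation & Solution Approach

Two facts follow by induction over the tiers. The first is Hölder's inequality:
$$N^{\mathbf c+\mathbf c'}(\mathbf z\circ\mathbf z')\le N^{\mathbf c}(\mathbf z)N^{\mathbf c'}(\mathbf z'),\qquad\text{in particular}\qquad G(\mathbf y\circ\mathbf s)\le H(\mathbf y)\|\mathbf s\|_1. \tag{1}$$
For $\mathbf y>0$, the last inequality is tight for some $\mathbf s>0$ of any prescribed sum. To find it, split the total at a tier-$k$ node in proportion to the children's values of $H^{1/b_k}$.

The second fact is the identity
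$$N^{\mathbf c}(\mathbf z)^{1/w}=N^{\mathbf c/w}(\mathbf z^{1/w}),\qquad w>0. \tag{2}$$
Here $N^{\mathbf c/w}$ is monotone and homogeneous. It is convex if $w\ge\max_kc_k$, and concave if $w\le\min_kc_k$.

Consider continuous, piecewise linear, nondecreasing paths $\mathbf U:[0,T]\to[u_{\min},u_{\max}]^I$ with $\mathbf U(0)=u_{\min}\mathbf 1$. A *price rule* assigns prices $\boldsymbol\theta(t)$ that depend only on the path up to time $t$. Write $\underline{\boldsymbol\theta}=\min_t\boldsymbol\theta(t)$. The rule *has factor $\rho$* if it satisfies the following on every path.

- **(P1)** For a constant $C$ depending only on the system, $1/C\le\theta_i(t)\le C$ and $\|\boldsymbol\theta(t)-\boldsymbol\theta(t')\|_\infty\le C\|\mathbf U(t)-\mathbf U(t')\|_1$.

- **(P2)** $\displaystyle \rho\,H(1/\underline{\boldsymbol\theta})\Big(\langle\underline{\boldsymbol\theta},\mathbf U(0)\rangle+\int_0^T\langle\boldsymbol\theta,d\mathbf U\rangle\Big)\le G(\mathbf U(T))$.

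We use one result from online learning [13]. Given concave rewards on $\mathcal X$, with gradients $\mathbf g_t$ at $\mathbf x_t$ and predictions $\tilde{\mathbf g}_t$, adaptive optimistic mirror descent has cumulative regret at most
$$C_{\mathcal X}\big(1+\sqrt{\mathcal E_T}\big),\qquad \mathcal E_T=\sum_t\|\mathbf g_t-\tilde{\mathbf g}_t\|_2^2 .$$

> **Algorithm 1: Priced optimistic policy**
>
> Start from $\mathbf U(0)=u_{\min}\mathbf 1$. For $t=1,\dots,T$:
>
> 1. Read $\boldsymbol\theta(t-1)$ from the price rule and obtain a prediction $\tilde{\mathbf g}_t$.
> 2. Play the action $\mathbf x_t$ of the optimistic learner.
> 3. Give the learner the reward function $\langle\boldsymbol\theta(t-1),\mathbf u_t(\cdot)\rangle$.
> 4. Extend $\mathbf U$ linearly to $\mathbf U(t)=\mathbf U(t-1)+(\mathbf u_t(\mathbf x_t)-u_{\min}\mathbf 1)/T$.

**Lemma 1.** *With a price rule of factor $\rho$, Algorithm 1 satisfies*
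$$\mathcal R_T^\rho\le C\,\frac{1+\sqrt{\mathcal E_T}}{T}, \tag{3}$$
*where $C$ depends only on the system and the rule. If the controller instead sees $\mathbf u_t$ first and maximizes the priced reward, the bound $C/T$ holds even against a benchmark that changes its action in every slot.*

The predictions $\tilde{\mathbf g}_t=0$ give $\mathcal E_T=O(T)$. So if every system has a price rule of factor $\rho$, then $\rho^\star\ge\rho$.

Both of our rules rely on the following Hardy-type estimate.

**Lemma 2.** *Let $S>0$ and $f_i\ge 0$ be continuous and nondecreasing on $(0,\tau]$, with limit $0$ at $0$. For $0<g'\le g$ and $r\ge0$, put*
$$\tilde f_i=\Big(\int_0^\tau S^{(g'-g)/r}\,d\big(f_i^{1/r}\big)\Big)^r\ \text{ if }r>0,\qquad \tilde f_i=\sup_{t\le\tau}S(t)^{g'-g}f_i(t)\ \text{ if }r=0.$$

*(a) If $N^{\mathbf c}(\mathbf f(t))\le S(t)^g$ for all $t$, and $w\ge\max(r,\max_kc_k)$, then $N^{\mathbf c}(\tilde{\mathbf f})\le(g/g')^wS(\tau)^{g'}$.*

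*(b) If $N^{\mathbf c}(\mathbf f(t))\ge S(t)^g$ for all $t$, and $0<w\le\min(r,\min_kc_k)$, then $N^{\mathbf c}(\tilde{\mathbf f})\ge(g/g')^wS(\tau)^{g'}$.*

## 4 The Gradient Policy

The first rule is $\boldsymbol\theta=\nabla\Phi(\mathbf U)$, where $\Phi=G^{p_1}/p_1$. If $v_k$ is the tier-$k$ ancestor of user $i$, this reads
$$\theta_i=U_i^{-\alpha_d}\prod_{k=2}^dG_{v_k}(\mathbf U)^{\alpha_k-\alpha_{k-1}}. \tag{4}$$

**Theorem 1.** *For every system with profile in $(0,1)^d$, Algorithm 1 with prices (4) satisfies (3) with*
$$\rho=(1-\alpha_1)\prod_{k=2}^d\min\Big\{1,\frac{\alpha_{k-1}}{\alpha_k}\Big\}^{\max_{j\ge k}b_j}.$$

*Proof.* Property (P1) holds because (4) is smooth and positive on $[u_{\min},u_{\max}]^I$.

For (P2), precede the path by the segment from $0$ to $\mathbf U(0)$. For an internal node $v$, a leaf $i$ below it and $\gamma>0$, define
$$f_i^{v,\gamma}(t)=\sup_{s\le t}\frac{G_v(\mathbf U(s))^\gamma}{\partial_iG_v(\mathbf U(s))}.$$
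We claim that at all times, for $v$ of tier $k$,
$$H_v(\mathbf f^{v,\alpha_k})\le C_k\,G_v(\mathbf U)^{\alpha_k},\qquad C_k=\prod_{l>k}\max\Big\{1,\frac{\alpha_l}{\alpha_{l-1}}\Big\}^{\max_{j\ge l}b_j}. \tag{5}$$
For $k=d$ we have $f_i^{v,\alpha_d}=U_i^{\alpha_d}$, and (5) is an equality.

Let $k<d$, and assume (5) for each child $v'$ of $v$. Then
$$H_{v'}(\mathbf f^{v',\alpha_k})\le C_k\,G_{v'}(\mathbf U)^{\alpha_k}. \tag{6}$$
If $\alpha_k\ge\alpha_{k+1}$, this follows from $\mathbf f^{v',\alpha_k}\le G_{v'}^{\alpha_k-\alpha_{k+1}}\mathbf f^{v',\alpha_{k+1}}$. Otherwise it follows from Lemma 2(a), with $S=G_{v'}(\mathbf U)$, $r=0$, $g=\alpha_{k+1}$ and $g'=\alpha_k$.

Since $\partial G_v/\partial G_{v'}=(G_v/G_{v'})^{\alpha_k}$, the vectors $\mathbf f^{v,\alpha_k}$ and $\mathbf f^{v',\alpha_k}$ agree below $v'$. Raise (6) to the power $1/b_k$ and sum over the children. As $\alpha_k/b_k=p_k$, this gives (5).

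At the root, (5) yields $H(1/\underline{\boldsymbol\theta})\le C_1G(\mathbf U(T))^{\alpha_1}$. By Euler's identity,
$$\langle\underline{\boldsymbol\theta},\mathbf U(0)\rangle\le p_1\Phi(\mathbf U(0))\le\Phi(\mathbf U(0)).$$
Hence the bracket in (P2) is at most $\Phi(\mathbf U(T))=G(\mathbf U(T))^{p_1}/p_1$. So the rule has factor $p_1/C_1$, and Lemma 1 applies. ∎

**Discussion.** The bound has no residual term, and the prices take time linear in the size of the tree. In a two-tier network, each vBS uses the ordinary weights $U_i^{-\beta}$, multiplied by the single number $G_v^{\beta-\alpha}$.

The two sides of [1] can also be placed under one root, with energy savings as the servers' utilities. Single-child nodes then let the two branches carry different parameters.

Theorem 1 pays for every increase of the parameter and recovers nothing from a decrease. The next policy recovers part of that payment.

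## 5 A Policy for Deep Hierarchies

### 5.1 Quoting Rules

We now track the *spending* $\sigma_i=\int\theta_i\,dU_i$ on each user. A *spending path* is continuous, nondecreasing, piecewise $C^1$ and positive for $t>0$. Near $0$, it equals a fixed vector times a positive power of $t$.

A *quoting rule* returns positive numbers $q_i(t)$ along such a path. These define
$$y_i(t)=\Big(\int_0^tq_i^{1/b_d}\,d\sigma_i\Big)^{b_d},\qquad z_i(t)=\Big(\int_0^tq_i^{1/(1+b_d)}\,d\sigma_i\Big)^{1+b_d}. \tag{7}$$
We will use $1/y_i$ as the price, while $z_i$ is a proxy for the utility. Hölder's inequality gives $z_i\le y_i\sigma_i$, so $G(\mathbf z)\le H(\mathbf y)\|\boldsymbol\sigma\|_1$. The rule has *loss* $K$ if $\mathbf y$ is finite and, on every path and at all times,
$$H(\mathbf y)\|\boldsymbol\sigma\|_1\le K\,G(\mathbf z). \tag{8}$$
Necessarily $K\ge1$.

Our rules are recursive. Set $b_0=b_1$, and fix exponents $m_1,\dots,m_d>0$.

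> **Algorithm 2: Quotes at a node of tier $k$**
>
> The input is a spending path $\boldsymbol\sigma$ on the node's leaves, with total $S=\|\boldsymbol\sigma\|_1$. A leaf returns the quote 1. Any other node does the following.
>
> 1. Form the path $d\hat{\boldsymbol\sigma}=m_kS^{m_k-1}d\boldsymbol\sigma$, whose total is $S^{m_k}$.
> 2. Send each child its part of $\hat{\boldsymbol\sigma}$, and collect the quotes $\hat q_i$.
> 3. Return $q_i=\hat q_i\,(m_kS^{m_k-1})^{b_d}\,S^{b_{k-1}-m_kb_k}$.

Call tier $k$ a *rise* if $b_k\ge b_{k-1}$, and a *fall* otherwise. Define
$$b_k^\sharp=\max_{j\ge k}b_j\ \text{ at a rise},\qquad b_k^\sharp=\min_{j\ge k}b_j\ \text{ at a fall}.$$

**Lemma 3.** *With $m_k=\max\big\{\frac{b_{k-1}}{b_k},\frac{1+b_{k-1}}{1+b_k}\big\}$, Algorithm 2 has loss*
$$K=\frac{p_d}{p_1}\prod_{k=2}^d\Big(\frac{\alpha_k}{\alpha_{k-1}}\Big)^{b_k^\sharp}.$$

For profiles that oscillate at several amplitudes, we treat each amplitude with its own rule. For any positive sequence $\mathbf b$, with $b^\sharp$ computed from that sequence, put
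$$\Lambda(\mathbf b)=\sum_{k=2}^d\Big(b_{k-1}-b_k+b_k^\sharp\ln\frac{b_k}{b_{k-1}}\Big).$$

**Lemma 4.** *Let $\mathbf b=\sum_j\mathbf b^{(j)}$ be a finite sum of positive sequences. Run Algorithm 2 for each $\mathbf b^{(j)}$ on the same path, with $m_k=\max\{b^{(j)}_{k-1}/b^{(j)}_k,1\}$, and multiply the quotes. The resulting rule has loss $\exp\sum_j\Lambda(\mathbf b^{(j)})$.*

The *quadratic variation* of the profile is
$$V=\max_{k_1<\dots<k_l}\ \sum_{j=2}^l(\alpha_{k_j}-\alpha_{k_{j-1}})^2 .$$

**Lemma 5.** *If $\boldsymbol\alpha\in[\delta,1-\delta]^d$, then $\mathbf b$ has such a decomposition with $\sum_j\Lambda(\mathbf b^{(j)})\le C_\delta V\ln^2(2d)$.*

### 5.2 Prices & Regret Bounds

**Theorem 2.** *Consider any system with profile in $(0,1)^d$, and let $K$ be the loss given by Lemma 3 or Lemma 4. Put $w=1+\max_kb_k$ and $L=\ln K+w\ln2$. There is a price rule with which Algorithm 1 satisfies (3) for*
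$$\rho=e^{-L}\,(b_d/L)^{b_d}.$$

*Proof.* **The prices.** We link spending to utility by $U_i=\int y_i\,d\sigma_i$, and set $\theta_i=1/y_i$.

Before slot 1, run the path $\boldsymbol\sigma=t\mathbf 1$ for a time short enough that $\mathbf U\le u_{\min}\mathbf 1$. From then on, let $\mathbf U$ drive the state through $d\sigma_i=dU_i/y_i$. Move $\mathbf U$ linearly to $u_{\min}\mathbf 1$, reset the clock to zero, and follow the path of Algorithm 1.

The state consists of $\boldsymbol\sigma$, $\mathbf y$ and the totals $S$ of all nodes in all runs of Algorithm 2. It solves a differential equation whose coefficients are monomials in the state.

All state variables are positive and nondecreasing. Since $\mathbf y$ is bounded below, $\boldsymbol\sigma$ is bounded above. Hence so are the totals, going down the tree, and then so is $\mathbf y$. The state therefore stays in a compact subset of the open orthant that does not depend on $T$. So the solution exists throughout, and (P1) holds.

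**Comparing $\mathbf z$ with $\mathbf U$.** Split the integral defining $z_i$ at the time when $y_i$ reaches $e^{-L}$ times its final value. Recall that $p_d=1/(1+b_d)$.

By Hölder's inequality, the early part is at most $(e^{-L}y_i\sigma_i)^{p_d}$, with $y_i$ and $\sigma_i$ at their final values. On the late part,
$$\int(q_i/y_i)^{1/b_d}\,d\sigma_i=\int d\ln\big(y_i^{1/b_d}\big)=L/b_d .$$
Writing $q_i=(q_i/y_i)\,y_i$, Hölder's inequality bounds the late part by $(L/b_d)^{1-p_d}U_i^{p_d}$. Since $1/w\le p_d$, we obtain
$$z_i^{1/w}\le\big(e^{-L}y_i\sigma_i\big)^{1/w}+\big((L/b_d)^{b_d}U_i\big)^{1/w}.$$

Let $P=H(\mathbf y)\|\boldsymbol\sigma\|_1$. By (8), the convex case of (2), and (1),
$$2\big(e^{-L}P\big)^{1/w}=(P/K)^{1/w}\le G(\mathbf z)^{1/w}\le\big(e^{-L}P\big)^{1/w}+\big((L/b_d)^{b_d}G(\mathbf U)\big)^{1/w}.$$
Therefore $G(\mathbf U)\ge\rho P$.

Prices never increase, so $1/\underline{\boldsymbol\theta}$ is the final $\mathbf y$. For the same reason, $\langle\underline{\boldsymbol\theta},\mathbf U(0)\rangle$ is at most the spending before slot 1. So the bracket in (P2) is at most $\|\boldsymbol\sigma\|_1$. This proves (P2), and Lemma 1 applies. ∎

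**Discussion.** At a fall we have $m_k>1$, so the node tells its children that recent spending counts for more than old spending. This produces the factors $(\alpha_k/\alpha_{k-1})^{b_k^\sharp}<1$ in Lemma 3, which have no counterpart in Theorem 1.

## 6 Performance Limits

### 6.1 Hard Instances

A *price martingale* for $\boldsymbol\alpha$ has three ingredients:

- a tree with profile $(\alpha_2,\dots,\alpha_d)$, which is a single leaf if $d=1$, with welfare $G'$ and dual $H'$;
- a finite probability space with a filtration $\mathcal F_1\subseteq\dots\subseteq\mathcal F_J$;
- a positive random vector $\boldsymbol\xi$ on the leaves.

Put $\boldsymbol\theta_\ell=\mathbb E[1/\boldsymbol\xi\mid\mathcal F_\ell]$ and $\boldsymbol\xi^*=\max_\ell 1/\boldsymbol\theta_\ell$. The *gain* is
$$\lambda=\left(\frac{\mathbb E\,H'(\boldsymbol\xi^*)^{1/b_1}}{\mathbb E\,H'(\boldsymbol\xi)^{1/b_1}}\right)^{b_1}.$$
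It measures the advantage of serving each user at the lowest price in hindsight.

**Lemma 6.** *A price martingale of gain $\lambda$ implies $\rho^\star\le1/\lambda$. This holds already for affine utilities on a product of simplices, and for policies that see the current slot and the next $o(T)$ slots.*

**Lemma 7.** *For every $\lambda<\frac1{p_1}\prod_{k=2}^d(\alpha_k/\alpha_{k-1})^{b_k}$, there is a price martingale of gain at least $\lambda$.*

**Theorem 3.** *For every profile in $(0,1)^d$ and all tiers $k_1<\dots<k_l$,*
$$\rho^\star\le(1-\alpha_{k_1})\prod_{j=2}^l\Big(\frac{\alpha_{k_{j-1}}}{\alpha_{k_j}}\Big)^{b_{k_j}} .$$
*The bound remains valid for the instances and policies described in Lemma 6.*

*Proof.* Apply Lemmas 6 and 7 to the profile $(\alpha_{k_1},\dots,\alpha_{k_l})$, and fill the other tiers with single-child nodes. ∎

### 6.2 The Optimal Factor

**Theorem 4.** *Let $\boldsymbol\alpha\in(0,1)^d$.*

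*(i) Suppose $\alpha_1\le\dots\le\alpha_k\ge\dots\ge\alpha_d$ for some $1\le k\le d$. Then*
$$\rho^\star=(1-\alpha_1)\,(\alpha_1/\alpha_k)^{\alpha_k/(1-\alpha_k)} .$$

*(ii) Suppose every parameter equals $\alpha$ or $\beta$, where $\alpha<\beta$. Let $n$ count the tiers $k$ with $(\alpha_{k-1},\alpha_k)=(\alpha,\beta)$. Then, for positive constants $c,C$ depending only on $\alpha$ and $\beta$,*
$$c\,(1+n)^{-\beta/(1-\beta)}e^{-\kappa n}\le\rho^\star\le C\,e^{-\kappa n},\qquad\kappa=\Big(\frac{\beta}{1-\beta}-\frac{\alpha}{1-\alpha}\Big)\ln\frac\beta\alpha .$$

*(iii) Suppose $\boldsymbol\alpha\in[\delta,1-\delta]^d$. Then*
$$2V\le\ln(1/\rho^\star)\le C_\delta\big(1+V\ln^2(2d)\big).$$

*Proof.* (i) In Theorem 1, every strict increase carries the exponent $b_k$, so the product telescopes to the stated value. Theorem 3 with the tiers $\{1,k\}$ matches it.

(ii) Whenever the parameter changes at tier $k$, we have $b_k^\sharp=b_k$. Let $\Gamma=\prod_{k\ge2}(\alpha_k/\alpha_{k-1})^{b_k}$. The number of decreases differs from $n$ by at most one, so $\Gamma$ is within a constant factor of $e^{\kappa n}$.

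Theorem 3 with all tiers gives $\rho^\star\le p_1/\Gamma$. Lemma 3 gives $K=p_d\Gamma/p_1$. Hence $L=\kappa n+O(1)$ in Theorem 2, which yields the lower bound.

(iii) The negative logarithm of the bound in Theorem 3 equals
$$\ln\frac1{1-\alpha_{k_l}}+\sum_{j=2}^l\frac{\mathrm{KL}(\alpha_{k_j}\,\|\,\alpha_{k_{j-1}})}{1-\alpha_{k_j}},$$
where KL is the divergence between Bernoulli distributions. Pinsker's inequality, $\mathrm{KL}(a\|a')\ge2(a-a')^2$, gives the lower bound.

For the upper bound, Theorem 2 gives $\ln(1/\rho^\star)\le L+b_d\ln(L/b_d)\le2L$. Now apply Lemmas 4 and 5. ∎

**Discussion.** Part (i) gives a design rule. If the fairness parameter never increases down the tree, the whole hierarchy costs no more than its top tier. In the opposite order the loss can be severe. For fixed $\beta$ within cells, the guarantee tends to zero as the criterion across cells approaches plain summation.

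Part (iii) shows that small disagreements between tiers cost only to second order. For example, a profile alternating between $1/2$ and $1/2+d^{-2/3}$ has unbounded total variation as $d\to\infty$, yet it retains a constant factor.

Accurate short-range predictions reduce the error term in (3), but they cannot overcome any of the limits in Theorem 4.

## 7 Conclusions

For fairness parameters in $(0,1)$, we found the exact adversarial guarantee of every profile that rises and then falls, and the exact decay rate of every profile built from two values. For general profiles, quadratic variation governs the loss.

We have not determined the exact constant for profiles with an interior valley, or whether the factor $\ln^2(2d)$ is needed. Parameters $\alpha_k\ge1$, including proportional fairness, are outside our results. The hard instances use many users and wide utility ranges, so a particular system may admit a better factor.

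## 8 Appendix

### 8.1 Proof of Lemma 1

Fix $\mathbf x\in\mathcal X$, and let $\mathbf W=\frac1T\sum_t\mathbf u_t(\mathbf x)$. Since $\mathbf u_t\ge u_{\min}\mathbf 1$, the learner's guarantee gives
$$\begin{aligned}
\langle\underline{\boldsymbol\theta},\mathbf W-\mathbf U(0)\rangle&\le\frac1T\sum_t\langle\boldsymbol\theta(t-1),\mathbf u_t(\mathbf x)-u_{\min}\mathbf 1\rangle\\
&\le\sum_t\langle\boldsymbol\theta(t-1),\mathbf U(t)-\mathbf U(t-1)\rangle+\frac{C_{\mathcal X}(1+\sqrt{\mathcal E_T})}T .
\end{aligned}$$
By (P1), the last sum differs from $\int\langle\boldsymbol\theta,d\mathbf U\rangle$ by at most $CI^2u_{\max}^2/T$.

By (1), $G(\mathbf W)\le H(1/\underline{\boldsymbol\theta})\langle\underline{\boldsymbol\theta},\mathbf W\rangle$, and (P1) bounds $H(1/\underline{\boldsymbol\theta})$. Now (P2) gives (3), because $\mathbf U(T)$ is the policy's average utility.

If $\mathbf x_t$ maximizes the priced reward, the second inequality above holds slot by slot, for any benchmark action and with no error term. ∎

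### 8.2 Proof of Lemma 2

Let $\mu$ be the measure on $(0,\tau]$ with $\mu([t,\tau])=S(t)^{(g'-g)/w}$. Then
$$S^{(g'-g)/w}=\int\mathbb 1_{(0,s]}\,d\mu(s).$$
For $r>0$, the number $\tilde f_i^{1/w}$ is the $L^{w/r}\big(d(f_i^{1/r})\big)$ norm of this function. The corresponding norm of $\mathbb 1_{(0,s]}$ is $f_i(s)^{1/w}$.

In case (a), Minkowski's integral inequality therefore gives
$$\tilde f_i^{1/w}\le\int f_i(s)^{1/w}\,d\mu(s).$$
For $r=0$, the same inequality follows from the monotonicity of $f_i$. By the convex case of (2) and Fubini's theorem,
$$N^{\mathbf c}(\tilde{\mathbf f})^{1/w}\le\int N^{\mathbf c}(\mathbf f(s))^{1/w}d\mu(s)\le\int S^{g/w}d\mu=\int_0^\tau S^{(g'-g)/w}\,d\big(S^{g/w}\big)=\frac g{g'}S(\tau)^{g'/w}.$$
In case (b), $w/r\le1$ and $N^{\mathbf c/w}$ is concave, so every inequality is reversed. ∎

### 8.3 Proof of Lemma 3

Define $\mathbf y$ and $\mathbf z$ at each node by (7), using that node's input and output. We show by downward induction on $k$ that a tier-$k$ node satisfies, at all times,
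$$H_v(\mathbf y)\le B_kS^{b_{k-1}},\qquad G_v(\mathbf z)\ge A_kS^{1+b_{k-1}} . \tag{9}$$
At a leaf this holds with $A_{d+1}=B_{d+1}=1$. The first inequality, together with $z_i\le y_i\sigma_i$, shows that both vectors are finite and vanish at time 0.

Write $m=m_k$, and let hats denote the children's quantities. The children's totals sum to $S^m$, so
$$H_v(\hat{\mathbf y})\le B_{k+1}S^{mb_k},\qquad G_v(\hat{\mathbf z})\ge A_{k+1}S^{m(1+b_k)} .$$
Substituting Algorithm 2 into (7) gives
$$d\big(y_i^{1/b_d}\big)=\big(S^{b_{k-1}-mb_k}\big)^{1/b_d}\,d\big(\hat y_i^{1/b_d}\big),\qquad d\big(z_i^{p_d}\big)=\Big(\frac{S^{1+b_{k-1}-m(1+b_k)}}m\Big)^{p_d}d\big(\hat z_i^{p_d}\big). \tag{10}$$

*At a rise,* $m=p_k/p_{k-1}$ and $\mathbf z=\hat{\mathbf z}/m$, so we take $A_k=A_{k+1}/m$. Apply Lemma 2(a) to $\hat{\mathbf y}/B_{k+1}$, with $r=b_d$, $w=b_k^\sharp$, $g=mb_k$ and $g'=b_{k-1}$. Since $g/g'=\alpha_k/\alpha_{k-1}$, we may take
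$$B_k=B_{k+1}(\alpha_k/\alpha_{k-1})^{b_k^\sharp}.$$

*At a fall,* $m=b_{k-1}/b_k$ and $\mathbf y=\hat{\mathbf y}$, so we take $B_k=B_{k+1}$. Apply Lemma 2(b) to $\hat{\mathbf z}/A_{k+1}$, with $r=1+b_d$, $w=1+b_k^\sharp$, $g=m(1+b_k)$ and $g'=1+b_{k-1}$. Since $g/g'=\alpha_{k-1}/\alpha_k$, we may take
$$A_k=A_{k+1}\,m^{-1}(\alpha_{k-1}/\alpha_k)^{1+b_k^\sharp}.$$

In both cases,
$$\frac{B_k}{A_k}=\frac{B_{k+1}}{A_{k+1}}\cdot\frac{p_k}{p_{k-1}}\Big(\frac{\alpha_k}{\alpha_{k-1}}\Big)^{b_k^\sharp}.$$
The root contributes a factor of 1, since $b_0=b_1$. Thus (9) at the root gives (8) with the stated $K$. ∎

### 8.4 Proof of Lemma 4

**An entropy functional.** Fix a tier-$k$ node $v$ and a path $\boldsymbol\sigma$ on its leaves. For a descendant $v'$, let $\sigma(v')$ be the sum of $\sigma_i$ over the leaves of $v'$. For $k\le l\le d+1$, put
$$E_l(\boldsymbol\sigma)=\sum_{v'\text{ of tier }l}\sigma(v')\ln\sigma(v'),$$
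where the sum runs over the subtree of $v$. Define
$$\mathcal J_v(\boldsymbol\sigma,\mathbf q)=\sum_i\int\ln q_i\,d\sigma_i+b_dE_{d+1}+\sum_{l=k}^db_l\,(E_l-E_{l+1}).$$
The logarithmic integrals below converge absolutely, because paths and quotes are power functions near $0$.

Jensen's inequality gives, at a leaf $i$ and at a node $v'$ of tier $l$,
$$\sigma_i\ln z_i\ge\int\ln q_i\,d\sigma_i+(1+b_d)\,\sigma_i\ln\sigma_i,$$
$$\sigma(v')\ln G_{v'}(\mathbf z)\ge\sum_{v''\text{ child of }v'}\sigma(v'')\Big(\ln G_{v''}(\mathbf z)+(1+b_l)\ln\frac{\sigma(v')}{\sigma(v'')}\Big).$$
Summing over the whole tree, we get
$$S\ln G(\mathbf z)\ge S\ln S+\mathcal J(\boldsymbol\sigma,\mathbf q). \tag{11}$$

**One summand.** Consider a single run of Algorithm 2, and drop the index $j$. We show that each tier-$k$ node satisfies
$$H_v(\mathbf y)\le B_kS^{b_{k-1}},\qquad\mathcal J_v\ge b_{k-1}S\ln S-D_kS, \tag{12}$$
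with $\ln B_1+D_1=\Lambda(\mathbf b)$. At a leaf, take $B_{d+1}=1$ and $D_{d+1}=0$.

Write $m=m_k$ and $\hat S=S^m$. Combining (12) over the children of $v$ gives
$$H_v(\hat{\mathbf y})\le B_{k+1}\hat S^{b_k},\qquad\hat{\mathcal J}:=\mathcal J_v(\hat{\boldsymbol\sigma},\hat{\mathbf q})\ge b_k\hat S\ln\hat S-D_{k+1}\hat S. \tag{13}$$

*At a rise,* $m=1$. By (10) and Lemma 2(a), we may take $B_k=B_{k+1}(b_k/b_{k-1})^{b_k^\sharp}$. Also,
$$\mathcal J_v=\hat{\mathcal J}+(b_{k-1}-b_k)(S\ln S-S),$$
so we may take $D_k=D_{k+1}+b_{k-1}-b_k$.

*At a fall,* $m=b_{k-1}/b_k>1$ and $\mathbf y=\hat{\mathbf y}$, so we take $B_k=B_{k+1}$. The weight $\omega=1/(mS^{m-1})$ is nonincreasing. It satisfies $d\boldsymbol\sigma=\omega\,d\hat{\boldsymbol\sigma}$ and $\mathbf q=\omega^{-b_d}\hat{\mathbf q}$.

Fix the current time $\tau$, and let $\mu([t,\tau])=\omega(t)$. Then $\boldsymbol\sigma(\tau)=\int\hat{\boldsymbol\sigma}(s)\,d\mu(s)$. Put
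$$\Delta_l=E_l(\boldsymbol\sigma(\tau))-\int E_l(\hat{\boldsymbol\sigma}(s))\,d\mu(s)\quad(k\le l\le d+1),\qquad\Delta_{d+2}=\int\ln\omega\,dS .$$
By Fubini's theorem,
$$\mathcal J_v-\int\hat{\mathcal J}(s)\,d\mu(s)=\sum_{l=k}^db_l(\Delta_l-\Delta_{l+1})+b_d(\Delta_{d+1}-\Delta_{d+2}). \tag{14}$$

Every difference on the right is nonnegative. Indeed, on any measure space, the entropy
$$f\mapsto\Big(\int f\Big)\ln\Big(\int f\Big)-\int f\ln f$$
is concave and homogeneous, hence superadditive. For $l\le d$, apply this to the children's masses at each tier-$l$ node. For the last difference, apply it to $\omega=\int\mathbb 1_{(0,s]}\,d\mu(s)$ under each measure $d\hat\sigma_i$.

So (14) is at least $b_k^\sharp(\Delta_k-\Delta_{d+2})$. Direct integration gives
$$\int\hat S\,d\mu=S,\qquad\int\hat S\ln\hat S\,d\mu=S+m(S\ln S-S),\qquad\Delta_k-\Delta_{d+2}=S\ln m .$$
With (13), this proves (12) for $D_k=D_{k+1}+b_{k-1}-b_k-b_k^\sharp\ln m$.

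In both cases, $\ln B+D$ increases by the $k$-th term of $\Lambda(\mathbf b)$. The root adds nothing.

**The product.** Let $\mathbf q=\prod_j\mathbf q^{(j)}$. Hölder's inequality gives $\mathbf y\le\prod_j\mathbf y^{(j)}$. By (1) and (12),
$$H(\mathbf y)\le S^{b_1}\prod_jB_1^{(j)}.$$
The functional $\mathcal J$ is linear in $(\mathbf b,\ln\mathbf q)$. So (11) and (12) give
$$G(\mathbf z)\ge S^{1+b_1}\exp\Big(-\sum_jD_1^{(j)}\Big).$$
These two bounds prove (8) with the stated loss. ∎

### 8.5 Proof of Lemma 5

Write $\mathrm{TV}$ for total variation. The $k$-th term of $\Lambda(\mathbf c)$ equals $\int_{c_{k-1}}^{c_k}(c_k^\sharp-s)\,ds/s$. Hence, for every positive sequence $\mathbf c$,
$$\Lambda(\mathbf c)\le\mathrm{TV}(\mathbf c)\,\frac{\max\mathbf c-\min\mathbf c}{\min\mathbf c}. \tag{15}$$

Let $V_b\le V/\delta^4$ be the quadratic variation of $\mathbf b$. If $V_b=0$, then $\Lambda(\mathbf b)=0$ and we are done. Otherwise set $J=\lceil\log_2d\rceil$ and $\epsilon_j=2^{-j}\sqrt{V_b}$.

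For $0\le j\le J$, define a step sequence $\mathbf a^{(j)}$. It starts at $b_1$, and resets to $b_k$ whenever $b_k$ differs from its current value by more than $\epsilon_j$. Its jumps exceed $\epsilon_j$, and their squares sum to at most $V_b$.

Put $\mathbf a^{(J+1)}=\mathbf b$, whose total variation is at most $\sqrt{dV_b}$. Then $\mathbf a^{(0)}$ is constant, and for all $j\le J+1$,
$$\|\mathbf b-\mathbf a^{(j)}\|_\infty\le\epsilon_j,\qquad\mathrm{TV}(\mathbf a^{(j)})\le V_b/\epsilon_j .$$

Let $\eta=\min\mathbf b/(2J+2)$. Let $j_0$ be the least $j\le J$ with $\epsilon_j\le\eta/4$, or $J+1$ if there is none. Decompose
$$\mathbf b=\big[\mathbf a^{(j_0)}-(J+1-j_0)\eta\mathbf 1\big]+\sum_{j=j_0}^J\big[\eta\mathbf 1+\mathbf a^{(j+1)}-\mathbf a^{(j)}\big].$$

The first bracket takes values in $[\frac12\min\mathbf b,\max\mathbf b]$. It is constant if $j_0=0$. Otherwise $\epsilon_{j_0}>\eta/8$, so its total variation is at most $8V_b/\eta$.

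Each other bracket has minimum at least $\eta/2$, range at most $4\epsilon_j$, and total variation at most $3V_b/\epsilon_j$.

By (15), every bracket therefore has $\Lambda=O_\delta(V_b/\eta)$. There are at most $J+2$ brackets, and $1/\eta=O_\delta(J+1)$. ∎

### 8.6 Proof of Lemma 6

Scale $\boldsymbol\xi$ so that $\mathbb E\,H'(\boldsymbol\xi^*)^{1/b_1}=1$. By the equality case of (1), there is a random $\mathbf s>0$ with
$$\|\mathbf s\|_1=H'(\boldsymbol\xi^*)^{1/b_1}=G'(\boldsymbol\xi^*\circ\mathbf s)^{p_1}.$$
Let $\ell_i$ be an index at which $\theta_{\ell,i}$ is smallest. Put $B_\ell=\mathbb E\sum_is_i\mathbb 1\{\ell_i=\ell\}$, so that $\sum_\ell B_\ell=1$.

**The instance.** Attach $M$ independent copies, indexed by $m$, to a root with parameter $\alpha_1$. Let $\mathcal X$ be a product of $J$ simplices, each over all leaves $(m,i)$. Take $T$ divisible by $J$, and split the horizon into $J$ equal phases. In phase $\ell$, the utility of user $(m,i)$ is
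$$\varepsilon+\frac{JMB_\ell\;x_{\ell,m,i}}{\theta^m_{\ell,i}},\qquad\varepsilon>0 .$$
There are finitely many realizations, so they all fit in one system.

**The policy.** In all but $o(T)$ slots of phase $\ell$, the action is measurable with respect to the copies of $\mathcal F_\ell$. Conditionally on these, $1/\xi_i^m$ has mean $\theta^m_{\ell,i}$. So the policy's average utility $\mathbf U$ satisfies
$$\mathbb E\sum_{m,i}U_{m,i}/\xi_i^m=M(1+C\varepsilon)+o(1),\qquad C=\mathbb E\sum_i1/\xi_i .$$
Also $\mathbb E\,H(\boldsymbol\xi^1,\dots,\boldsymbol\xi^M)^{1/b_1}=M\lambda^{-1/b_1}$. Apply (1), and then Hölder's inequality to the expectation. This gives
$$\mathbb E\,G(\mathbf U)^{p_1}\le\big(M\lambda^{-1/b_1}\big)^{1-p_1}\big(M(1+C\varepsilon)\big)^{p_1}+o(1)=M\Big(\frac{1+C\varepsilon}\lambda\Big)^{p_1}+o(1). \tag{16}$$

**The benchmark.** Let $Z_\ell=\sum_{m,i}s_i^m\mathbb 1\{\ell_i^m=\ell\}$. Choose the fixed action
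$$x_{\ell,m,i}=s_i^m\,\mathbb 1\{\ell_i^m=\ell\}/Z_\ell,$$
with an arbitrary point of simplex $\ell$ if $Z_\ell=0$. Its welfare, raised to the power $p_1$, is at least
$$\Big(\min_{\ell:\,Z_\ell>0}\frac{MB_\ell}{Z_\ell}\Big)^{p_1}\sum_m\|\mathbf s^m\|_1 .$$
By the law of large numbers and Fatou's lemma, the expectation of this quantity is at least $M(1-o_M(1))$.

Suppose the $\rho$-regret vanishes in every such system. Letting $T\to\infty$ in (16) gives
$$\rho^{p_1}(1-o_M(1))\le\big((1+C\varepsilon)/\lambda\big)^{p_1}.$$
Now let $M\to\infty$ and $\varepsilon\to0$. ∎

### 8.7 Proof of Lemma 7

**A random lifetime.** Fix $h>0$. Let $X\in\{0,\dots,Q\}$ satisfy $\Pr(X\ge j)=e^{-hj}$, and let $\mathcal G_j$ be generated by $\min(X,j)$. For $\nu<1$, put
$$\psi_{Q-j}(\nu)=\mathbb E\big[e^{\nu h(X-j)}\mid X\ge j\big].$$
Then
$$\lim_{l\to\infty}\psi_l(\nu)=\psi(\nu):=\frac{1-e^{-h}}{1-e^{-(1-\nu)h}},\qquad\lim_{h\to0}\psi(\nu)=\frac1{1-\nu}.$$

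The weight $e^{hj}\Pr(X=j)$ equals $1-e^{-h}$ for $j<Q$, and equals 1 for $j=Q$. Consequently, if $f_Q(j)$ is uniformly bounded and tends to $f$ as $\min(j,Q-j)\to\infty$, then
$$\frac{\mathbb E[e^{hX}f_Q(X)]}{\mathbb E[e^{hX}]}\to f\qquad\text{as }Q\to\infty. \tag{17}$$

**One tier.** Take $\xi=e^{b_1hX}$, with the filtration $(\mathcal G_j)$. This is the usual extremal example for Doob's maximal inequality. The price at step $j=X$ shows that $\xi^*\ge\xi/\psi_{Q-X}(-b_1)$.

By (17), letting $Q\to\infty$ and then $h\to0$ gives a limiting gain of at least $1+b_1=1/p_1$.

**Adding a tier.** Let $\boldsymbol\zeta$ be a price martingale of gain $\lambda$ for $(\alpha_2,\dots,\alpha_d)$, with dual $H''$. Scale it so that $\mathbb E\,H''(\boldsymbol\zeta)^{1/b_2}=1$.

Under a node with parameter $\alpha_2$, place copies $\boldsymbol\zeta^{j,m}$ for $0\le j\le Q$ and $1\le m\le M$. They are independent of each other and of $X$. Set $\nu=1-p_2/p_1$, so that $b_1+\nu=\alpha_2/p_1>0$. Define
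$$\boldsymbol\xi^{j,m}=M^{-b_2}\eta_j\,\boldsymbol\zeta^{j,m},\qquad\eta_j=\begin{cases}e^{b_1hj-\nu h(X-j)},&j\le X,\\ \varepsilon,&j>X.\end{cases}$$

The filtration proceeds in rounds. Round $j$ reveals $\mathcal G_j$, and then runs the filtrations of the copies $(j,\cdot)$ in parallel. By independence, the prices during round $j\le X$ give
$$(\boldsymbol\xi^{j,m})^*\ge M^{-b_2}\,\frac{e^{b_1hj}}{\psi_{Q-j}(\nu)}\,(\boldsymbol\zeta^{j,m})^* .$$

Let $M\to\infty$ and then $\varepsilon\to0$. By the law of large numbers,
$$H'(\boldsymbol\xi)\to e^{b_1hX}\Big(\sum_{l=0}^Xe^{-(b_1+\nu)hl/b_2}\Big)^{b_2},$$
$$\liminf H'(\boldsymbol\xi^*)\ge\lambda\,e^{b_1hX}\Big(\sum_{l=0}^X\frac{e^{-b_1hl/b_2}}{\psi_{Q-X+l}(\nu)^{1/b_2}}\Big)^{b_2}.$$
These limits pass to the expectations, by bounded convergence and Fatou's lemma.

By (17), as $Q\to\infty$ the resulting lower bound on the gain tends to
$$\frac\lambda{\psi(\nu)}\left(\frac{1-e^{-(b_1+\nu)h/b_2}}{1-e^{-b_1h/b_2}}\right)^{b_2}.$$
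As $h\to0$, this tends to
$$\lambda\,(1-\nu)\Big(\frac{b_1+\nu}{b_1}\Big)^{b_2}=\lambda\,\frac{p_2}{p_1}\Big(\frac{\alpha_2}{\alpha_1}\Big)^{b_2}.$$
Induction on the number of tiers completes the proof. ∎
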